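# A Simple Proof of Asymptotic Normality for Variable Bandwidth Selection in Varying-Coefficient Models

Claude

*Autonomous unpublished manuscript*

In a varying-coefficient model, a local bandwidth can be chosen by minimizing an estimate of the conditional mean squared error of the local polynomial fit. Zhang and Lee (2000) stated that the error of this bandwidth, relative to the theoretical optimal one, is asymptotically normal. We give a short self-contained proof, built on a variance bound, the substitution $x\mapsto -x$, and Lyapunov's central limit theorem. It yields their limit law for all the polynomial orders that they allow. To their conditions we add a Lipschitz kernel, a finite fourth moment of the errors, pilot bandwidths that are not too small, and, for pilot fits of high order, matching smoothness and moments. Examples show that their conditions as printed do not suffice. Kernels of bounded variation are covered under further restrictions on the orders and moments.

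*AMS subject classifications:* primary 62G08; secondary 62G20.

*Key words and phrases:* varying-coefficient models, local polynomial fitting, variable bandwidth, relative error, asymptotic normality.

## 1. INTRODUCTION

The accuracy of a local polynomial fit depends heavily on its bandwidth; see Ruppert and Wand (1994) and Fan and Gijbels (1996). For univariate regression, Fan and Gijbels (1995) proposed to substitute pilot estimates into the finite-sample formulae for the conditional bias and variance, and to minimize the result. The asymptotics of this selector were studied by Fan *et al.* (1996). Zhang and Lee (2000) extended both the method and the theory to the varying-coefficient model (Hastie and Tibshirani, 1993)

$$Y=X^T\mathbf a(U)+\varepsilon,\qquad E(\varepsilon\mid U,X)=0,\qquad \operatorname{Var}(\varepsilon\mid U,X)=\sigma^2(U), \tag{1.1}$$

where $X\in\mathbb R^p$. Their main result, Theorem 3, is a normal limit for the relative error of the selected bandwidth.

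Their proof is the only one known to us for (1.1). It starts from a uniform-in-bandwidth expansion of kernel averages, stated without proof. It then expands inverse moment matrices to second order and removes the terms of order $h$ by two kernel identities. It also imports a lemma on minimizers from Fan *et al.* (1996) and two results on the pilot estimators, one from an unpublished manuscript. The lemma on minimizers is false in the form quoted there (Example 1).

The present proof needs none of these ingredients. It rests on three observations.

1. The derivative of a kernel average with respect to $\log h$ is again a kernel average. One variance bound and Fubini's theorem therefore control both its supremum and its increments.
2. When kernel averages are replaced by their means, the scaled bias and covariance are even functions of $h$. No term of order $h$ can occur, so no inverse has to be expanded.
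3. The true and the estimated criteria have the same form, and one comparison with a convex function locates both minimizers.

The first device was used for stochastic equicontinuity by Martins-Filho and Saraiva (2012), who built on Boente and Fraiman (1995). The second is a way of seeing the parity cancellations of Ruppert and Wand (1994) and Fan *et al.* (1996). The third is the quadratic comparison familiar from M-estimation (Pollard, 1985; Kim and Pollard, 1990; Sherman, 1993). The pilot central limit theorem and the final linearization follow Zhang and Lee (2000).

We obtain their normalization, centering and limiting variance, for their whole range of the order $q$ of the fit and the order $g$ of the pilot fit. Their hypotheses must be supplemented, since the theorem as printed is false (Examples 2 and 4). We assume $E\varepsilon^4<\infty$, a lower bound on the pilot bandwidths, and a Lipschitz kernel. For $g>q+2$ we also assume more smoothness and, if $q=1$ and $g\ge5$, more moments of $X$. Theorem 4 admits kernels with jumps, under a stronger moment condition, unless $q=1$ and $g\ge4$. We make no claim for that case, or for kernels of unbounded variation.

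Section 2 describes the selector and Section 3 states the results. Section 4 contains examples concerning the conditions, and Section 5 contains the proofs.

## 2. THE ESTIMATOR AND THE BANDWIDTH SELECTOR

Let $(U_i,X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. observations from (1.1). Take the point of estimation to be $u_0=0$, and let $q$ be odd. Let $f$ be the density of $U$, and write

$$\Omega(u)=E(XX^T\mid U=u),\quad \Omega=\Omega(0),\quad \sigma^2=\sigma^2(0),\quad \mathbf d_j=\frac{\mathbf a^{(q+j)}(0)}{(q+j)!}.$$

For a fit of order $m$ with kernel $K$ and bandwidth $h$, put

$$P_m(x)=(1,x,\dots,x^m)^T,\qquad K_i=K(U_i/h),\qquad Z_i=X_i\otimes P_m(U_i/h),$$

$$S=\frac1{nh}\sum_i K_iZ_iZ_i^T,\qquad \hat\theta=S^{-1}\frac1{nh}\sum_iK_iZ_iY_i .$$

Let $e_j$ be the $j$th unit vector and $Q_l=I_p\otimes e_{l+1}^T$. Then $h^{-l}Q_l\hat\theta$ estimates $\mathbf a^{(l)}(0)/l!$.

With $m=q$, the estimator of $\mathbf a(0)$ is $\hat{\mathbf a}=\sum_i w_iY_i$, where $w_i=(nh)^{-1}K_iQ_0S^{-1}Z_i$. For a vector function $\varphi$ and a scalar function $\psi$, define

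$$B_\varphi(h)=\sum_i w_i\,(U_i/h)^{q+1}X_i^T\varphi(U_i),\qquad V_\psi(h)=nh\sum_i w_iw_i^T\psi(U_i).$$

From now on, unless stated otherwise, take

$$\varphi(u)=\frac1{q!}\int_0^1(1-s)^q\mathbf a^{(q+1)}(su)\,ds,\qquad \psi(u)=\sigma^2(u).$$

Thus $u^{q+1}\varphi(u)$ is the Taylor remainder of $\mathbf a$, and $\varphi(0)=\mathbf d_1$. The fit reproduces polynomials of degree $q$. Hence, given the covariates $\mathscr D$, the bias of $\hat{\mathbf a}$ is $h^{q+1}B_\varphi$ and its covariance is $V_\psi/(nh)$. The conditional mean squared error is

$$M(h)=h^{2q+2}B_\varphi^T\Omega B_\varphi+\frac{\operatorname{tr}(\Omega V_\psi)}{nh}. \tag{2.1}$$

The unknown quantities are estimated by a pilot fit of order $g>q$ with bandwidth $h_*$. This fit gives $\hat{\mathbf d}_1$ and $\hat{\mathbf d}_2$ (with $\hat{\mathbf d}_2=0$ if $g=q+1$), and

$$\hat\sigma^2=\frac{\sum K_i(Y_i-Z_i^T\hat\theta)^2}{\sum K_i-\operatorname{tr}\{(\sum K_iZ_iZ_i^T)^{-1}\sum K_i^2Z_iZ_i^T\}}. \tag{2.2}$$

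The entries of $\hat\Omega$ are the local polynomial estimates at $0$, of order $g$ and bandwidth $h_{0*}$, based on the data $(U_i,X_{ij}X_{ik})$. The estimated criterion $\hat M$ is (2.1) with

$$\varphi(u),\ \psi(u),\ \Omega\quad\text{replaced by}\quad \hat{\mathbf d}_1+u\hat{\mathbf d}_2,\ \hat\sigma^2,\ \hat\Omega .$$

This is formula (2.9) of Zhang and Lee (2000). Both criteria are set to $+\infty$ where $S$ is singular. Fix $0<a<1/(2q+3)<b<1$, and let $h_{opt}$ and $\hat h_{opt}$ be any measurable minimizers of $M$ and $\hat M$ over $[n^{-b},n^{-a}]$.

Finally, let $\Gamma_m=\int P_mP_m^TK$ and $\tilde\Gamma_m=\int P_mP_m^TK^2$, and put

$$\kappa=e_1^T\Gamma_q^{-1}\!\int x^{q+1}P_qK,\qquad v=e_1^T\Gamma_q^{-1}\tilde\Gamma_q\Gamma_q^{-1}e_1,$$

$$\kappa_*=e_{q+2}^T\Gamma_g^{-1}\!\int x^{g+1}P_gK,\qquad v_*=e_{q+2}^T\Gamma_g^{-1}\tilde\Gamma_g\Gamma_g^{-1}e_{q+2}.$$

For a symmetric density $K$ we have $\kappa\ne0$. Indeed, let $\pi$ be $x^{q+1}$ minus its $L^2(K)$ projection on the polynomials of degree at most $q$. Then $\pi$ is even and $\pi(0)=-\kappa$. If $\kappa=0$, then $\pi/x^2$ is a polynomial of degree $q-1$, so that $\int K\pi^2/x^2=0$, which is impossible.

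## 3. MAIN ASYMPTOTIC RESULTS

The following conditions will be used.

1. $E|X|^4<\infty$.
2. The function $\mathbf a$ has $q+3$ continuous derivatives near $0$, and $\mathbf d_1\neq0$.
3. The density $f$ has two continuous derivatives near $0$, and $f(0)>0$.
4. The functions $\Omega(\cdot)$ and $\sigma^2(\cdot)$ have bounded second derivatives near $0$, the matrix $\Omega$ is nonsingular, and $\sigma^2>0$.
5. The kernel $K$ is a symmetric Lipschitz density with compact support.
6. $g>q$ and $(g-q)/(2g+3)<2/(2q+3)$.
7. $E\varepsilon^4<\infty$. At $0$, the function $\mathbf a$ has $g+1$ derivatives and $\Omega(\cdot)$ has $g-q$ derivatives. If $q=1$ and $g\ge5$, then either $E|X|^{48}<\infty$ or $E(|X|^4\mid U=u)$ is bounded near $0$.
8. The bandwidth $h_*$ is nonrandom, with $n^{-1/(2q+5)}=O(h_*)$ and $h_*=O(n^{-1/(2g+3)})$. Both $h_{0*}/h_*$ and $h_*/h_{0*}$ are $O_P(1)$.

*Remark.* Conditions (1)–(6) correspond to those of Zhang and Lee (2000). Here (1) and (2) are slightly weaker, (4) records the nondegeneracy implicit in their formulae, and (5) adds the Lipschitz property, which their Epanechnikov kernel has.

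The derivatives in (7) exist by (2) and (4) when $g\le q+2$. For larger $g$, those of $\mathbf a$ are needed to define the centering in Theorem 3, and those of $\Omega(\cdot)$ are fewer than their formula (2.8) uses. Their moment condition is $EX_j^{2s}<\infty$ for $s>2$. If this means every $s$, it implies the last part of (7). If it means some $s$, that part is an addition, although their (2.8) already relies on the bounded conditional moment. Condition (8) includes $h_*\asymp n^{-1/(2g+3)}$, the case behind their stated rate.

Fix $\gamma\in[0,1]$ such that $E\{|X|^41(U\in A)\}\le C|A|^\gamma$ for all intervals $A$ near $0$, and put

$$\rho(h)=(nh^{2-\gamma})^{-1/2}.$$

One may always take $\gamma=0$. By Hölder's inequality one may take $\gamma=1-2/s$ if $E|X|^{2s}<\infty$. If $E(|X|^4\mid U=u)$ is bounded near $0$, one may take $\gamma=1$.

THEOREM 1. *Under conditions (1)–(5), for any $0<a<b<1/(2-\gamma)$ and uniformly for $h\in[n^{-b},n^{-a}]$,*

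$$\operatorname{bias}(\hat{\mathbf a}\mid\mathscr D)=h^{q+1}\{\kappa\mathbf d_1+O_P(h^2+\rho(h)\log n)\},$$

$$\operatorname{Cov}(\hat{\mathbf a}\mid\mathscr D)=\frac{\sigma^2}{nhf(0)}\{v\Omega^{-1}+O_P(h^2+\rho(h)\log n)\}.$$

The leading terms lead to the asymptotic optimal bandwidth

$$h_n=\left(\frac{p\sigma^2v}{(2q+2)\,\kappa^2\,\mathbf d_1^T\Omega\mathbf d_1\,f(0)\,n}\right)^{1/(2q+3)}.$$

THEOREM 2. *Under conditions (1)–(5), $(h_{opt}-h_n)/h_n=O_P(h_n^2+\rho(h_n))$.*

When $\gamma=1$, these are Theorems 1 and 2 of Zhang and Lee (2000). The rate in Theorem 2 is then $n^{-2/(2q+3)}$, without their factor $\log n$. The next result is their main theorem.

THEOREM 3. *Under conditions (1)–(8), if $\sigma^2(u)=\sigma^2$ near $0$, then*

$$\sqrt{nh_*^{2q+3}f(0)}\left\{\frac{\hat h_{opt}-h_{opt}}{h_{opt}}+\frac{2\kappa_*\,\mathbf d_1^T\Omega\mathbf d_{g-q+1}\,h_*^{g-q}}{(2q+3)\,\mathbf d_1^T\Omega\mathbf d_1}\right\}\xrightarrow{D}N\left(0,\frac{4\sigma^2v_*}{(2q+3)^2\,\mathbf d_1^T\Omega\mathbf d_1}\right).$$

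The last theorem covers kernels with jumps, such as the uniform kernel. It is not used in proving the first three.

THEOREM 4. *In condition (5), replace "Lipschitz" by "of bounded variation," and assume that the minimizers exist. Then Theorem 1 holds as stated, and Theorem 2 holds with $\rho(h_n)^{2/(4-\gamma)}$ in place of $\rho(h_n)$. Theorem 3 holds provided that (i) $q\ge3$ or $g\le3$, and (ii) $X$ has moments of all orders or $E(|X|^4\mid U=u)$ is bounded near $0$.*

## 4. SOME EXAMPLES

Example 1 shows why the increments of the criterion must be controlled. The other examples explain the added conditions.

*Example 1.* The function $M_0(h)=h^4+4/(nh)$ is minimized at $h_0=n^{-1/5}$. At $h_1=h_0(1+h_0)$ it equals $M_0(h_0)\{1+2h_0^2+O(h_0^3)\}$. Multiply $M_0$ by $1-3h_0^2$ at the point $h_1$ only. The new function is $M_0(h)\{1+O(h^2)\}$ uniformly, but for large $n$ its minimizer is $h_1$.

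The relative displacement is $n^{-1/5}$, whereas Lemma 1 of Zhang and Lee (2000) asserts $O(n^{-2/5}\log n)$. It also exceeds $n^{-2/9}$, the scale of Theorem 3 for $q=1$, $g=3$ and $h_*=n^{-1/9}$.

*Example 2.* Let $p=1$, $X=1$, $\mathbf a(u)=u^2$, $q=1$, $g=3$ and $h_{0*}=h_*=n^{-1/9}$. Let $U$ be uniform on $[-1,1]$ and let $K$ be the Epanechnikov kernel. Let $\varepsilon$ be symmetric and independent of $U$, with $P(\varepsilon^2>y)=y^{-9/8}$ for $y\ge1$. All the printed conditions hold.

Put $\eta=(nh_*)^{-1/9}=n^{-8/81}$. Given which observations satisfy $|U_i|\le h_*$, the corresponding variables $K_i(\varepsilon_i^2-\sigma^2)$ are i.i.d. and centered, with right tail asymptotic to $cy^{-9/8}$. By the classical stable limit theorem, $(nh_*\eta)^{-1}\sum K_i(\varepsilon_i^2-\sigma^2)$ has a nondegenerate limit.

The other order bounds in the proof of Lemma 4 use only the variance of $\varepsilon$. By (5.4) and Lemma 3, therefore, $\hat h_{opt}/h_{opt}-1$ has exact order $n^{-8/81}$, not $n^{-2/9}$. So Theorem 3 needs a moment condition on $\varepsilon$.

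*Example 3.* Let $p=1$, $X=1$ and $q=1$. Let $G$ be a symmetric dense $G_\delta$ set of measure zero, and change the Epanechnikov kernel to $1/2$ on $G\cap[-1,1]$. The result is still a symmetric density with compact support. By Baire's theorem, there is almost surely a dense set of $h$ at which every $U_i/h$ lies in $G$. At these bandwidths the fit is that of the uniform kernel, whose variance constant is $1/2$ by Theorem 4, not $v=3/5$. So Theorem 1 fails without some regularity of $K$.

*Example 4.* The choice $h_*=n^{-1/(2q+3)}$ satisfies $h_*=O(n^{-1/(2g+3)})$. The statistic in Theorem 3 is then at least $-\sqrt{f(0)}+o(1)$, so it has no nondegenerate normal limit. Thus $h_*$ needs a lower bound.

## 5. PROOFS

We take $K$ to vanish outside $[-1,1]$; a different support changes only the constants $c,C>0$. All bandwidths are small enough for the local conditions to apply. A nonrandom sequence $\eta=\eta_n\to0$ is called *admissible* if $h_n^2+\rho(h_n)=o(\eta)$. A remainder $o_P(\eta^2+t^2)$ is one whose ratio to $\eta^2+t^2$ tends to zero in probability, uniformly for $|t|\le1$.

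LEMMA 1. *Let $k$ be Lipschitz and vanish outside $[-1,1]$. Let $\xi$ be a function of $(U,X)$ with $|\xi|\le C(1+|X|^2)$ for $U$ near $0$, and put*

$$D(h)=\frac1{nh}\sum_i\big[k(U_i/h)\xi_i-E\{k(U/h)\xi\}\big].$$

*(a) If $h_2\ge eh_1$, then $E\sup_{h_1\le h\le h_2}|D(h)|/\rho(h)\le C\log(h_2/h_1)$.*

*(b) If $\eta$ is admissible, then $D(h_ne^t)-D(h_n)=o_P(\eta^2+t^2)$.*

*Proof.* The function $D$ is absolutely continuous in $\log h$. Its derivative $\dot D$ with respect to $\log h$ has the same form as $D$, with $k$ replaced by the bounded function $-\{xk(x)\}'$. Both $D$ and $\dot D$ are centered, with variance at most $Ch^\gamma/(nh^2)$. Hence

$$E|D(h)|+E|\dot D(h)|\le C\rho(h). \tag{5.1}$$

On an interval of length at least one, an absolutely continuous function $H$ satisfies $\sup|H|\le\int(|H|+|H'|)$. Apply this to $D/\rho$ as a function of $\log h$, and take expectations. This gives (a).

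For (b), note that

$$\frac{|D(h_ne^t)-D(h_n)|}{\eta^2+t^2}\le\int_{-1}^1\frac{|\dot D(h_ne^s)|}{\eta^2+s^2}\,ds .$$

The right side does not depend on $t$. By (5.1), its mean is at most $C\rho(h_n)/\eta\to0$. ∎

LEMMA 2. *Let $\varphi$ and $\psi$ be any nonrandom functions with bounded second derivatives near $0$. Let $(F,F_0)$ be either $(B_\varphi,\ \kappa\varphi(0))$ or $(V_\psi,\ v\psi(0)\Omega^{-1}/f(0))$.*

*(a) If $0<a<b<1/(2-\gamma)$, then $F(h)=F_0+O_P(h^2+\rho(h)\log n)$ uniformly on $[n^{-b},n^{-a}]$.*

*(b) If $\eta$ is admissible, then $F(h_n)=F_0+o_P(\eta)$ and $F(h_ne^t)=F(h_n)+o_P(\eta^2+t^2)$.*

*Proof.* We have $B_\varphi=Q_0S^{-1}L$ and $V_\psi=Q_0S^{-1}RS^{-1}Q_0^T$, where

$$L=\frac1{nh}\sum K_i(U_i/h)^{q+1}Z_iX_i^T\varphi(U_i),\qquad R=\frac1{nh}\sum K_i^2\psi(U_i)Z_iZ_i^T .$$

Thus $F=\Phi(T)$, where $T=(S,L,R)$ and $\Phi$ is smooth wherever $S$ is invertible. Write $T=\bar T+D$ with $\bar T=ET$. Lemma 1 applies to each entry of $D$.

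With $G(u)=f(u)\Omega(u)$ and $P=P_q(x)$, the components of $\bar T(h)$ are

$$\int K\,G(hx)\otimes PP^T\,dx,\qquad \int x^{q+1}K\,(G\varphi)(hx)\otimes P\,dx,\qquad \int K^2\,(\psi G)(hx)\otimes PP^T\,dx .$$

These formulae define $\bar T$ on a two-sided neighborhood of $h=0$, where it has a Lipschitz derivative. The matrix $\bar S(0)=f(0)\Omega\otimes\Gamma_q$ is invertible, and $\Phi(\bar T(0))=F_0$.

Let $J=I_p\otimes\operatorname{diag}(1,-1,1,\dots)$. Since $K$ and $x^{q+1}$ are even, the substitution $x\mapsto-x$ gives

$$\bar T(-h)=\big(J\bar S(h)J,\ J\bar L(h),\ J\bar R(h)J\big).$$

As $J^2=I$ and $Q_0J=Q_0$, the function $\Phi(\bar T(h))$ is even. Its derivative vanishes at $0$, and so is $O(h)$.

Put $D(0)=0$ and $F(0)=F_0$. Whenever $h,h'\ge0$, $|D(h)|$ and $|D(h')|$ are below a small constant,

$$|F(h)-F(h')|\le C|D(h)-D(h')|+C\{h+h'+|D(h')|\}\,|h-h'|. \tag{5.2}$$

Indeed, the first term bounds the effect of replacing $D(h)$ by $D(h')$ in $F(h)=\Phi(\bar T(h)+D(h))$. The second arises because $s\mapsto\Phi(\bar T(s)+D(h'))$ has derivative $O(s+|D(h')|)$.

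Taking $h'=0$ gives $|F(h)-F_0|\le C\{h^2+|D(h)|\}$. With Lemma 1(a), and since $\rho(n^{-b})\log n\to0$, this proves (a) and the first part of (b). Now take $h'=h_n$ and $h=h_ne^t$. The second term of (5.2) is $o_P(\eta)|t|$, and $\eta|t|\le\eta^2+t^2$. Lemma 1(b) completes the proof. ∎

*Proof of Theorem 1.* Apply Lemma 2(a) to the functions $\varphi$ and $\psi$ of Section 2. They have bounded second derivatives by conditions (2) and (4). ∎

LEMMA 3. *Let $\eta$ be admissible. Then $\log(h_{opt}/h_n)=o_P(\eta)$. If, moreover, $\hat{\mathbf d}_1-\mathbf d_1$, $\hat\Omega-\Omega$ and $\hat\sigma^2-\sigma^2$ are $O_P(\eta)$, and $\hat{\mathbf d}_2=O_P(1)$, then*

$$(2q+3)\log\frac{\hat h_{opt}}{h_n}=\log\frac{\hat\sigma^2\operatorname{tr}(\hat\Omega\Omega^{-1})}{p\sigma^2}-\log\frac{\hat{\mathbf d}_1^T\hat\Omega\hat{\mathbf d}_1}{\mathbf d_1^T\Omega\mathbf d_1}+o_P(\eta).$$

*Proof.* We treat both criteria together. Put $r=2q+2$ and $h=h_ne^t$, and multiply the criterion by $nh_nf(0)/(p\sigma^2v)$. By the definition of $h_n$, it becomes

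$$N(t)=\alpha(t)\,e^{rt}/r+\beta(t)\,e^{-t}.$$

For $M$ we have $\alpha=B_\varphi^T\Omega B_\varphi/(\kappa^2\mathbf d_1^T\Omega\mathbf d_1)$ and $\beta=f(0)\operatorname{tr}(\Omega V_\psi)/(p\sigma^2v)$. For $\hat M$ the estimates are substituted in the numerators. Let $\alpha_0=\beta_0=1$ in the first case, and in the second let

$$\alpha_0=\frac{\hat{\mathbf d}_1^T\hat\Omega\hat{\mathbf d}_1}{\mathbf d_1^T\Omega\mathbf d_1},\qquad \beta_0=\frac{\hat\sigma^2\operatorname{tr}(\hat\Omega\Omega^{-1})}{p\sigma^2}.$$

In both cases $\alpha_0$ and $\beta_0$ are $1+O_P(\eta)$.

The quantities $B_\varphi$ and $V_\psi$ are linear in $\varphi$ and $\psi$. So in both cases $\alpha$ and $\beta$ are polynomials, with $O_P(1)$ coefficients not depending on $h$, in the entries of finitely many functions covered by Lemma 2. For $\hat M$ these come from $\varphi(u)=e_j$, $\varphi(u)=ue_j$ and $\psi=1$. Hence $\alpha,\beta\to1$ in probability, uniformly for $h\in[n^{-1/4},n^{-a}]$, and

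$$\alpha(0)=\alpha_0+o_P(\eta),\qquad \alpha(t)=\alpha(0)+o_P(\eta^2+t^2), \tag{5.3}$$

with the same relations for $\beta$.

Let $\tilde t$ be the minimizer of $N$. We first exclude $h\le n^{-1/4}$. Taking the trace of $\sum w_iX_i^T=I_p$ and using the Cauchy–Schwarz inequality,

$$p^2\le\sum|w_i|^2\cdot\sum|X_i|^21(|U_i|\le n^{-1/4}).$$

The last sum has mean $O(n^{3/4})$. With probability tending to one, the variance term shows that $N\ge cnh_n\sum|w_i|^2$ for all such $h$. Since $nh_n\ge cn^{4/5}$, the infimum of $N$ over this range tends to infinity in probability.

On the remaining range, $N(t)=(e^{rt}/r+e^{-t})\{1+o_P(1)\}$ uniformly. The first factor is strictly convex with its minimum at $0$. Therefore $\tilde t=o_P(1)$.

By (5.3), $N(t)=m(t)+o_P(\eta^2+t^2)$, where $m(t)=\alpha(0)e^{rt}/r+\beta(0)e^{-t}$. The function $m$ is minimized at

$$\tau=\frac1{r+1}\log\frac{\beta(0)}{\alpha(0)}=\frac1{r+1}\log\frac{\beta_0}{\alpha_0}+o_P(\eta)=O_P(\eta).$$

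With probability tending to one, $m''\ge2c$ on $[-1,1]$. Since $N(\tilde t)\le N(\tau)$,

$$c(\tilde t-\tau)^2\le m(\tilde t)-m(\tau)\le o_P(1)(\eta^2+\tilde t^2+\tau^2)\le o_P(1)\{\eta^2+(\tilde t-\tau)^2\}.$$

Thus $\tilde t=\tau+o_P(\eta)$. ∎

*Proof of Theorem 2.* By Lemma 3, $\log(h_{opt}/h_n)=o_P(\eta)$ for every $\eta\to0$ with $\eta/\{h_n^2+\rho(h_n)\}\to\infty$, however slowly. This is equivalent to the assertion. ∎

Now put $\Delta=(nh_*^{2q+3})^{-1/2}$. Condition (8) gives

$$h_*^{g-q}=O(\Delta),\qquad \Delta=O(h_*),\qquad \rho(h_*)\le(nh_*^2)^{-1/2}=o(\Delta),\qquad nh_*^4\to\infty .$$

LEMMA 4. *Under the conditions of Theorem 3, $\hat{\mathbf d}_2=O_P(1)$, $\hat\sigma^2-\sigma^2=o_P(\Delta)$, $\hat\Omega-\Omega=o_P(\Delta)$, and*

$$\sqrt{f(0)}\,\Delta^{-1}\big(\hat{\mathbf d}_1-\mathbf d_1-\kappa_*\mathbf d_{g-q+1}h_*^{g-q}\big)\xrightarrow{D}N(0,\sigma^2v_*\Omega^{-1}).$$

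*Proof.* Take $m=g$ and $h=h_*$. By Lemma 1(a), $S\to f(0)\Omega\otimes\Gamma_g$ in probability. Let $\theta$ collect the scaled Taylor coefficients of $\mathbf a$. Then $Y_i=Z_i^T\theta+\ell_i+\varepsilon_i$, where $\ell_i=U_i^{g+1}X_i^T\{\mathbf d_{g-q+1}+o(1)\}$ uniformly for $|U_i|\le h$. Using Lemma 1(a) again,

$$\hat\theta-\theta=h^{g+1}\Big\{\mathbf d_{g-q+1}\otimes\Gamma_g^{-1}\!\int x^{g+1}P_gK+o_P(1)\Big\}+h^{q+1}\Delta\,S^{-1}\zeta,$$

where $\zeta=(nh)^{-1/2}\sum K_iZ_i\varepsilon_i$.

The vector $\zeta$ is centered, and its covariance tends to $\sigma^2f(0)\Omega\otimes\tilde\Gamma_g$. Since $|X\varepsilon|^{8/3}\le\varepsilon^2|X|^4+\varepsilon^4$, the absolute moments of order $8/3$ of its summands add up to at most $Cn(nh)^{-4/3}=C(nh^4)^{-1/3}\to0$. By Lyapunov's theorem, $\zeta$ is asymptotically normal.

Multiplying $\hat\theta-\theta$ by $h^{-q-1}Q_{q+1}$ gives the limit law of $\hat{\mathbf d}_1$. Also $\hat\theta-\theta=O_P(h^{q+1}\Delta)$, so for $g\ge q+2$ we have $\hat{\mathbf d}_2-\mathbf d_2=O_P(\Delta/h)=O_P(1)$.

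Next consider (2.2), and use the seminorm $\|y\|^2=(nh)^{-1}\sum K_iy_i^2$. The residuals differ from the errors by $\ell_i-Z_i^T(\hat\theta-\theta)$, which has seminorm $O_P(h^{q+1}\Delta)=o_P(\Delta)$. The trace in (2.2) lies between $0$ and $p(g+1)\sup K$, while $(nh)^{-1}\sum K_i\to f(0)$ in probability. The triangle inequality therefore gives

$$\hat\sigma^2-\sigma^2=\frac{\sum K_i(\varepsilon_i^2-\sigma^2)}{\sum K_i}+o_P(\Delta). \tag{5.4}$$

The numerator is centered, with variance $O(n)$. So the ratio is $O_P((nh^2)^{-1/2})=o_P(\Delta)$.

Finally, let $\pi_{jk}$ be the Taylor polynomial of degree $g-q$ of $\Omega_{jk}(\cdot)$ at $0$. The fit of order $g$ reproduces it. Hence, with $h=h_{0*}$ and $P_i=P_g(U_i/h)$,

$$\hat\Omega_{jk}-\Omega_{jk}=e_1^T\Big(\frac1{nh}\sum K_iP_iP_i^T\Big)^{-1}\frac1{nh}\sum K_iP_i\{X_{ij}X_{ik}-\pi_{jk}(U_i)\}.$$

For fixed $\lambda\ge e$ and uniformly over nonrandom $h\in[h_*/\lambda,\lambda h_*]$, the two averages have means $f(0)\Gamma_g+o(1)$ and $o(h_*^{g-q})$. By Lemma 1(a), they stay uniformly within $O_P(\rho(h_*))$ of these means. Since $h_{0*}$ lies in this interval with arbitrarily high probability when $\lambda$ is large, $\hat\Omega-\Omega=o_P(\Delta)$. ∎

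*Proof of Theorem 3.* We check that $\Delta$ is admissible. By condition (8), $\Delta\ge cn^{-(g-q)/(2g+3)}$, so condition (6) gives $h_n^2=o(\Delta)$. Further, $\rho(h_n)\asymp h_n^{q+(1+\gamma)/2}$, which is $O(h_n^2)$ for $q\ge3$.

For $q=1$ we need $(g-1)/(2g+3)<(3+\gamma)/10$. If $g\le4$, this holds with $\gamma=0$. Otherwise (6) gives $g\le10$ and (7) allows $\gamma=11/12$, and $9/23<47/120$.

Now apply Lemma 3 with $\eta=\Delta$, and use Lemma 4 to linearize the logarithms:

$$\frac{\hat h_{opt}-h_{opt}}{h_{opt}}=-\frac{2\,\mathbf d_1^T\Omega(\hat{\mathbf d}_1-\mathbf d_1)}{(2q+3)\,\mathbf d_1^T\Omega\mathbf d_1}+o_P(\Delta).$$

The limit law of $\hat{\mathbf d}_1$ in Lemma 4 gives the result. ∎

*Proof of Theorem 4.* The Lipschitz property was used only in Lemma 1. We prove that lemma for $k$ of bounded variation, with admissibility strengthened to $h_n^2+\rho(h_n)^{2/(4-\gamma)}=o(\eta)$.

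On $[-1,1]$, $k$ is a difference of bounded nonnegative monotone functions. Each of these is the integral of the indicators of its level sets, which are intervals. It therefore suffices to obtain bounds for $k=1_I$ that are uniform over intervals $I\subset[-1,1]$. In this case $D(h)=\nu(hI)/(nh)$, where

$$\nu(A)=\sum_i[\xi_i1(U_i\in A)-E\{\xi1(U\in A)\}].$$

For an interval $A$ near $0$, with $A'$ ranging over its subintervals,

$$E\sup_{A'}|\nu(A')|\le 2E\sup_{A'}\Big|\sum_i s_i\xi_i1(U_i\in A')\Big|\le C(n|A|^\gamma)^{1/2}. \tag{5.5}$$

The first step is the symmetrization inequality with independent random signs $s_i$ (van der Vaart and Wellner, 1996, Lemma 2.3.1). For the second, condition on the data and order the $U_i$ in $A$. Each sum is then a difference of two values of a martingale $(W_j)$, and Doob's inequality $E\max_{j\le l}W_j^2\le4EW_l^2$ applies.

Part (a) follows by applying (5.5) on each block $[h,eh]$ and adding. For (b), let $|t|\le s\le1$. Each endpoint of $h_ne^tI$ stays in a fixed interval of length $Csh_n$, and $1/h$ changes by a factor $1+O(s)$. So (5.5) gives

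$$E\sup_{|t|\le s}|D(h_ne^t)-D(h_n)|\le C\rho(h_n)s^{\gamma/2}.$$

Summing over $s=\min(2^j\eta,1)$, $j\ge0$, we obtain

$$E\sup_{|t|\le1}\frac{|D(h_ne^t)-D(h_n)|}{\eta^2+t^2}\le C\rho(h_n)\,\eta^{\gamma/2-2}\to0 .$$

The assertions about Theorems 1 and 2 follow as before.

For Theorem 3, assumption (ii) allows $\gamma$ arbitrarily close to $1$. Then $\rho(h_n)^{2/(4-\gamma)}\asymp n^{-\omega}$, with $\omega$ arbitrarily close to $(2q+2)/\{3(2q+3)\}$. This number exceeds $2/(2q+3)$ when $q\ge3$. When $q=1$ it equals $4/15$, which exceeds $(g-1)/(2g+3)$ for $g\le3$. Under (i), therefore, $\Delta$ is admissible in the stronger sense, and the proof of Theorem 3 applies. ∎
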